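\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\loctv}[1]{\mathsf{locTV}^{(#1)}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Cov}{Cov}

\title{A Sharp Computational Threshold for\\ Prediction-Centric Learning of Ising Ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
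We study the problem of learning an Ising model whose low-order marginals are accurate. Boix-Adser\`a, Bresler and Koehler solved it for trees, in polynomial time from $O(\log n)$ samples, and asked for efficient algorithms on graphs with cycles. We determine when such algorithms exist for ferromagnets of maximum degree $\Delta$ with couplings at most $\beta$. If $(\Delta-1)\tanh\beta\le1$, then $O(\log n)$ samples and polynomial time suffice. If $(\Delta-1)\tanh\beta>1$, then unless $\NP=\RP$, no polynomial-time algorithm can use $n^{c}$ samples to find a ferromagnet that matches the pairwise marginals to within a fixed constant. This holds even if the output may have arbitrary degrees, arbitrary couplings and latent spins. In contrast, inference, structure learning and learning in total variation are tractable for these models at every temperature. The main tool is a structure theorem for the four-point function of an arbitrary ferromagnet. It also yields NP-hardness of approximately recognizing ferromagnetic correlation matrices.
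\end{abstract}

\section{Introduction}

A graphical model is usually learned in order to be queried: a few variables are observed, and the model is asked about another. Bresler and Karzand \cite{BK} proposed measuring the quality of a learned model $Q$ by the local total variation
\[
\loctv k(P,Q)=\max_{|A|=k}\mathsf{TV}(P_A,Q_A),
\]
which controls the average error of predictions from $k-1$ observed variables. For constant $k$ and constant error, $O(\log n)$ samples suffice to learn any class of models on $n$ binary variables. One estimates the marginals and searches the class for a model that fits them. The difficulty is entirely in the search.

For tree Ising models with no external field, Boix-Adser\`a, Bresler and Koehler \cite{BBK} carried out the search in polynomial time with their algorithm \textsf{Chow-Liu++}. They singled out the extension to non-tree models as the main problem left open.

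Every zero-field tree model becomes ferromagnetic after flipping some spins, and ferromagnets are the natural class in which to look for an extension. They can be sampled in polynomial time on any graph at any temperature \cite{JS,RW}, so a learned ferromagnet can actually be used to make predictions. When degrees and couplings are bounded, each coupling can be estimated efficiently to constant accuracy from $O(\log n)$ samples, and the whole distribution from polynomially many \cite{VMLC,KM}. The usual sources of hardness for spin systems, frustration and hard partition functions, are absent. We show that prediction-centric learning of ferromagnets is nevertheless intractable, and we locate the point at which it becomes so.

\subsection{Our Contribution}

Let $\cF(\Delta,\beta)$ be the class of zero-field ferromagnets with maximum degree at most $\Delta\ge3$ and couplings in $[0,\beta]$.

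\begin{theorem}[Informal statement of Theorems \ref{thm:easy} and \ref{thm:hard}]
Assume $\NP\ne\RP$. The class $\cF(\Delta,\beta)$ can be properly learned to every constant accuracy in $\loctv2$, in polynomial time from $O(\log n)$ samples, if and only if
\[
(\Delta-1)\tanh\beta\le1 .
\]
Beyond this threshold, every polynomial-time learner that outputs a ferromagnet needs $n^{\Omega(1)}$ samples.
\end{theorem}

The threshold is that of uniqueness on the infinite $\Delta$-regular tree. The positive half is a short consequence of known tools, and the negative half is the main result. It concerns the most favorable version of the problem: the samples are independent, the model is fully observed and correctly specified, the accuracy is constant, and only pairs are tested. For ferromagnets of unbounded degree the lower bound is $n^{1/4-o(1)}$ samples.

\subsection{Techniques and Main Ideas}

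\paragraph{Challenge 1: Producing samples without a witness.}
A reduction from an NP-hard problem must generate data from a ferromagnet that it is unable to find.

\paragraph{Main Idea 1: Hubs with five legs.}
Couple a hidden spin, a \emph{hub}, to five visible spins. Summing it out creates interactions on their pairs and four-element subsets, and by symmetry none on all five. Suppose a $4$-uniform hypergraph can be partitioned into complete hypergraphs on five vertices. Placing a hub on each part gives a visible distribution that depends on the hypergraph but not on the partition. We can sample that distribution, although finding a partition is NP-hard.

\paragraph{Challenge 2: The learner can output any ferromagnet.}
Its output need not contain anything like a hub. Correlations could be carried by near-critical regions in which no single spin matters.

\paragraph{Main Idea 2: A clique decomposition theorem.}
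Each correlation is a weighted sum of paths, and the connected four-point function measures how often independent paths meet. Using the switching lemma, we show that paths which meet can be rerouted to each other's endpoints. This lets us divide every pairwise correlation among cliques of mutually correlated spins, in a way that bounds the four-point function with the sharp constant (Theorem \ref{thm:clique}). For our instances the bound is tight only if the cliques nearly form a partition.

\paragraph{Challenge 3: The loss sees only pairs.}
The argument above needs a lower bound on four-point functions of the learned model.

\paragraph{Main Idea 3: Probes.}
To each set of four spins we attach three weakly coupled spins for which the GHS inequality is nearly an equality. In any ferromagnet, the pairwise correlations of these seven spins certify the required bound.

\paragraph{Combining ideas.}
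It remains to remove the latent spins. We replace each hub by a barely supercritical Curie--Weiss model, placed at random in a large pool of independent spins. With few samples it cannot be detected. Beyond the uniqueness threshold, known gadgets then reduce the degree to $\Delta$.

\subsection{Related work}

\paragraph{Learning for predictions.}
The closest works are \cite{BK,BBK}, which treat trees. Choo et al.\ \cite{CDDK} bound the total variation between latent tree Ising models in terms of pairwise correlations.

\paragraph{Hardness of fitting marginals.}
Bresler, Gamarnik and Shah \cite{BGS} and Montanari \cite{Mon} showed that recovering parameters from marginals is hard. Their reductions start from hard partition functions, so they do not apply to ferromagnets, and the learner receives no samples. Hardness results for general fields with hidden nodes appear in \cite{BMV}. The visible distribution of a bounded-degree ferromagnetic restricted Boltzmann machine can be learned as a Markov random field \cite{BKM}, but this does not produce a ferromagnet.

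\paragraph{Computational thresholds.}
Uniqueness is the threshold for approximate counting in antiferromagnetic systems \cite{Weitz,Sly,GSV}. We use the gadgets from that literature as formulated in \cite{Cai}. Ferromagnets exhibit counting thresholds when the magnetization is constrained \cite{CDKP}. Identity testing is hard for antiferromagnets and easy for ferromagnets \cite{BBCSV}. Risteski and Vuong \cite{RV} prove a phase transition for the different task of learning to sample. Blanc et al.\ \cite{BKST} derive tradeoffs between time and samples from NP-hardness in PAC learning.

\paragraph{Ferromagnetic correlations.}
The path representation and switching lemma come from \cite{GHS,Aiz}, and the version for nested graphs from \cite{ADS}. Using a Curie--Weiss model as one spin goes back to \cite{SG}. Boundary correlation matrices of \emph{planar} ferromagnets have an explicit characterization \cite{GP}. Corollary \ref{cor} rules out an efficient one without planarity, unless $\NP=\RP$.

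\subsection{Outline}
Section \ref{sec:prelim} gives background and Section \ref{sec:results} states the results. Section \ref{sec:easy} gives the algorithm. Section \ref{sec:red} describes the reduction and derives the hardness results from four propositions. These are proved in Sections \ref{sec:clique}--\ref{sec:hide} and Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Ferromagnets}
A \emph{ferromagnet} is a distribution $P(\sigma)\propto\exp(\sum J_{vw}\sigma_v\sigma_w)$ on $\{\pm1\}^n$ with all $J_{vw}\ge0$. Infinite couplings are allowed as limits. Write $\sigma_A=\prod_{v\in A}\sigma_v$, $\mu_{vw}=\EE\sigma_v\sigma_w$, and
\[
u(i,j,k,l)=\tfrac12\big(\mu_{ij}\mu_{kl}+\mu_{ik}\mu_{jl}+\mu_{il}\mu_{jk}-\EE\sigma_i\sigma_j\sigma_k\sigma_l\big).
\]
A superscript indicates the model when needed. We use three classical inequalities \cite{FV,GHS}.

\begin{fact}
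Every ferromagnet satisfies the following.
\begin{itemize}
\item \textup{(Griffiths)} $\EE\sigma_A$ is nonnegative and nondecreasing in each coupling.
\item \textup{(FKG)} Increasing functions have nonnegative covariance, also after conditioning on any set of spins.
\item \textup{(GHS)} $u(a,i,j,k)\ge\mu_{ai}\mu_{aj}\mu_{ak}$. Equivalently, the third cumulant of $\sigma_i,\sigma_j,\sigma_k$ given $\sigma_a=1$ is nonpositive.
\end{itemize}
\end{fact}

\subsection{Prediction-centric learning}
An \emph{$\eps$-learner} for a class receives independent samples from any $P$ in the class and outputs a ferromagnet $Q$. With probability at least $2/3$ it must achieve $\loctv2(P,Q)\le\eps$, which means $|\mu^P_{vw}-\mu^Q_{vw}|\le2\eps$ for all $v,w$. We allow $Q$ to have additional latent spins, which only strengthens the lower bounds. Some restriction on the output is necessary, since the empirical distribution already has accurate marginals.

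Any ferromagnet can be sampled in polynomial time with inverse polynomial error \cite{JS,RW}. In particular, the correlations of $Q$ can be estimated efficiently. Real numbers are computed to polynomially many bits throughout.

\subsection{The path representation}
A \emph{network} is a graph $G$ of maximum degree at most $3$, with edge weights $\theta_e=\tanh J_e\in(0,1]$ and a set of \emph{terminals} of degree at most $1$. Any ferromagnet with any set of marked spins can be written as a network: replace each spin by a path of edges of weight $1$, with one vertex for each incident edge and an extra end vertex if the spin is marked. Subgraphs are obtained by deleting edges.

The high-temperature expansion states that $\EE\sigma_A=Z_A(G)/Z(G)$. Here $Z_A(G)=\sum_F\prod_{e\in F}\theta_e$, summed over edge sets $F$ whose set of odd-degree vertices is $A$, and $Z=Z_\emptyset$. If $A$ consists of terminals, then $F$ is a vertex-disjoint union of cycles and of paths that pair up $A$. Hence $\mu_{ij}$ is the total mass of the measure
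\[
\rho_G(\gamma)=\frac{Z(G-\gamma)}{Z(G)}\prod_{e\in\gamma}\theta_e
\]
on the set $\Omega_{ij}$ of self-avoiding paths between $i$ and $j$. In $G-\gamma$, all edges incident to $\gamma$ are deleted. Two paths \emph{meet} if they share a vertex. Let $I_{ij|kl}$ be the $\rho_G\otimes\rho_G$-mass of the pairs in $\Omega_{ij}\times\Omega_{kl}$ that meet.

\begin{lemma}\label{lem:paths}
Let $H,H'$ be subgraphs of a network $G$, and let $i,j,k,l$ be distinct terminals.
\begin{enumerate}
\item[(a)] $Z(H\cap H')Z(G)\ge Z(H)Z(H')$, and $\rho_H(\gamma)\ge\rho_G(\gamma)$ for every path $\gamma\subseteq H$.
\item[(b)] $I_{ij|kl}\le u(i,j,k,l)\le\mu_{ij}\mu_{kl}$, and $u(i,j,k,l)\le I_{ij|kl}+I_{ik|jl}$.
\item[(c)] The $\rho_H\otimes\rho_G$-mass of the pairs $(\gamma,\gamma')\in\Omega_{ij}\times\Omega_{kl}$ for which $(\gamma\cup\gamma')\cap H$ connects $j$ to $k$ is at most $\mu^H_{ik}\mu^G_{jl}$.
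\end{enumerate}
\end{lemma}

\begin{proof}
By continuity assume all $\theta_e<1$. Adding an edge $vw$ to a subgraph multiplies $Z$ by $1+\theta_{vw}\mu_{vw}$. By Griffiths, this factor is at least $1$ and is nondecreasing in the subgraph. Adding edges one at a time gives (a).

A \emph{current} is a vector $\mathbf n$ of nonnegative integers on the edges, with weight $\prod_eJ_e^{\mathbf n_e}/\mathbf n_e!$. Its \emph{sources} are its odd-degree vertices. The currents whose odd edges form the set $F$ have total weight $\prod_e\cosh J_e\prod_{e\in F}\theta_e$. So a random current with sources $\{i,j\}$ contains a path with law $\rho_G/\mu_{ij}$.

Aizenman's formula \cite{Aiz} says that $u/(\mu_{ij}\mu_{kl})$ is the probability that $i$ and $k$ are connected in the sum of independent currents with sources $\{i,j\}$ and $\{k,l\}$. This gives the first two inequalities of (b). Next, $\EE\sigma_i\sigma_j\sigma_k\sigma_l$ is the sum of $\rho_G(\gamma)\rho_{G-\gamma}(\gamma')$ over disjoint pairs of paths in the three pairings. By (a), $2u\le I_{ij|kl}+I_{ik|jl}+I_{il|jk}$. The last term is at most $u$, which proves (b).

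For (c), consider currents $\mathbf n_1$ on $H$ and $\mathbf n_2$ on $G$ with a fixed sum $\mathbf n$ whose sources are $\{i,j,k,l\}$. The pairs in which $\mathbf n_1$ has sources $A$ have total weight equal to the weight of $\mathbf n$ times the number of subgraphs of the multigraph $\mathbf n|_H$ with odd-degree set $A$. Suppose $\mathbf n|_H$ connects $j$ to $k$. Symmetric difference with a fixed connecting path shows that this number is the same for $A=\{i,j\}$ and $A=\{i,k\}$. Sum over $\mathbf n$ and normalize.
\end{proof}

\section{Results}\label{sec:results}

\begin{theorem}[Up to the threshold]\label{thm:easy}
Fix $\Delta\ge3$ and $\beta$ with $(\Delta-1)\tanh\beta\le1$. There is a polynomial-time algorithm that, given samples from $P\in\cF(\Delta,\beta)$, with probability $1-\delta$ outputs $Q\in\cF(\Delta,\beta)$ with $\loctv k(P,Q)\le\eps$. It uses $O(k\eps^{-2}\log(n/\delta))$ samples if $(\Delta-1)\tanh\beta<1$, and $O(k^3\eps^{-6}\log(n/\delta))$ samples at equality.
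\end{theorem}

\begin{theorem}[Beyond the threshold]\label{thm:hard}
Assume $\NP\neq\RP$.
\begin{enumerate}
\item[(i)] For every $\Delta\ge3$ and $\beta$ with $(\Delta-1)\tanh\beta>1$ there are $\eps,c>0$ such that $\cF(\Delta,\beta)$ has no polynomial-time $\eps$-learner using $n^c$ samples.
\item[(ii)] There is an absolute constant $\eps>0$ such that, for every $c<1/4$, the class of all ferromagnets has no polynomial-time $\eps$-learner using $n^c$ samples.
\end{enumerate}
\end{theorem}

Both restrictions in (i) are needed. Exhaustive search succeeds with $O(\eps^{-2}\log n)$ samples, and the algorithm of Section \ref{sec:easy} succeeds at every $\beta$ with $O(\eps^{-2}n^2\log n)$ samples.

\textsf{Chow-Liu++} turns correlations with error $\eps$ into a tree model with error $O(\eps)$. The next statement excludes even a much weaker guarantee for ferromagnets. Call a matrix \emph{ferromagnetic} if it is a principal submatrix of the correlation matrix of a ferromagnet.

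\begin{corollary}\label{cor}
There is $\eps_0>0$ such that, unless $\NP=\RP$, neither of the following can be done in randomized polynomial time. All distances are entrywise.
\begin{enumerate}
\item[(i)] Given the correlation matrix of an $n$-spin ferromagnet to within $n^{-1/9}$, find a ferromagnet that matches it to within $\eps_0$.
\item[(ii)] For any fixed $\eps\in(0,\eps_0)$, distinguish matrices within $\eps$ of a ferromagnetic matrix from matrices farther than $\eps_0$ from all of them.
\end{enumerate}
\end{corollary}

The main tool is the following theorem. It makes no assumption on the graph, size or couplings of the ferromagnet.

\begin{theorem}[Clique decomposition]\label{thm:clique}
For every $D\ge1$ there is $C$ with the following property. Let $T$ be a set of spins in a ferromagnet, let $\Gamma$ be a graph on $T$ of maximum degree at most $D$, and let $s>0$ and $0<\delta\le1/4$. Suppose that $\mu_{ij}\le Ds$ for adjacent $i,j$, and $\mu_{ij}\le\delta^{12}s$ for distinct nonadjacent $i,j$. Then there are numbers $x_{ij}(K)\ge0$, indexed by cliques $K$ of $\Gamma$ and ordered pairs of distinct $i,j\in K$, such that $\sum_Kx_{ij}(K)\le\mu_{ij}/s$ and
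\[
\frac{u(i,j,k,l)}{s^2}\le\sum_{\substack{K,K'\supseteq\{i,j,k,l\}\\ K\cup K'\text{ a clique}}}x_{ij}(K)\,x_{kl}(K')+C\delta
\]
for every ordered $4$-clique $(i,j,k,l)$.
\end{theorem}

\section{Learning Is Easy up to the Threshold}\label{sec:easy}

We prove Theorem \ref{thm:easy}. For fixed $\Delta,\beta$ and any $\eta\le1$, the interaction screening estimator \cite[Theorem 1]{VMLC} uses $O(\eta^{-2}\log(n/\delta))$ samples and polynomial time, and with probability $1-\delta$ returns $\tilde J$ with $\|\tilde J-J\|_\infty\le\eta$. Output the model $Q$ with couplings $\hat J=\max(\tilde J-\eta,0)$. Then $0\le J-\hat J\le2\eta$, so $Q\in\cF(\Delta,\beta)$. At any $\beta$ this gives $\mathsf{TV}(P,Q)=O(n\eta)$.

Fix a spin $v$ and condition on some other spins. By Weitz's construction \cite{Weitz,MS}, the conditional law of $\sigma_v$ is the law of the root of the tree of self-avoiding walks from $v$. The tree inherits its couplings from the graph, and certain leaves are pinned in a way that does not depend on the couplings. The effective fields on the tree satisfy $h_w=\sum_{w'}F_{J_{ww'}}(h_{w'})$, summed over children, where $F_J(h)=\tanh^{-1}(\tanh J\tanh h)$.

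We have $|\partial_JF|\le1$. Also $\partial_hF$ is positive, even in $h$, decreasing in $|h|$ and increasing in $J$. Hence a child whose fields under $P$ and $Q$ differ by at most $d$ contributes a difference of at most $2F_\beta(d/2)+2\eta$. A pinned child contributes at most $2\eta$. Choose $d$ with
\[
(\Delta-1)\big(2F_\beta(d/2)+2\eta\big)\le d .
\]
By induction the fields differ by at most $d$ below the root, and by at most $2d$ at the root. With $\theta=\tanh\beta$ we have $F_\beta(h)=\theta h-\theta(1-\theta^2)h^3/3+O(h^5)$. So for small $\eta$ we can take $d=O(\eta)$ below the threshold and $d=O(\eta^{1/3})$ at it.

Two spins whose fields differ by at most $2d$ have KL divergence at most $2d^2$. The chain rule and Pinsker's inequality give $\loctv k(P,Q)\le d\sqrt k$. \qed

\section{The Reduction}\label{sec:red}

\subsection{Decomposing hypergraphs}
Let $\cQ$ be a family of $N$ four-element subsets of a set $T$, called \emph{quartets}, whose union is $T$. A \emph{block} is a five-element set whose five four-element subsets are all quartets. A \emph{packing} is a family of blocks no two of which share a quartet. A \emph{decomposition} is a packing that covers every quartet.

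Let $\Gamma$ be the graph joining two elements of $T$ when they lie in a common quartet. Let $d_{ij}$ be one third of the number of quartets containing $i$ and $j$. In any decomposition, exactly $d_{ij}$ blocks contain $i$ and $j$.

\begin{proposition}\label{prop:np}
There are constants $D_0$ and $\xi_0>0$ such that it is NP-hard to distinguish families that have a decomposition from families in which every packing misses at least $\xi_0N$ quartets. This holds even when $\Gamma$ is $5$-colorable with maximum degree at most $D_0$, and every quartet lies in a block.
\end{proposition}

The proof is in Appendix \ref{app}. From now on $\cQ$ is such an instance.

\subsection{The target distribution}
Fix $\omega_0,\omega_1\in(0,1)$. Let $s>0$ be a small constant and put $\kappa=s^2$. Implied constants may depend on $D_0,\omega_0,\omega_1$, but not on $s$ or $N$.

An even symmetric function of the five spins in a block $B$ has the form
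\begin{equation}\label{eq:hub}
\mathrm{const}+J\sum_{\{i,j\}\subset B}\sigma_i\sigma_j-\lambda\sum_{q\subset B,\ |q|=4}\sigma_q .
\end{equation}
A hub with couplings $\sqrt s$ contributes $\log\cosh(\sqrt s\sum_{i\in B}\sigma_i)$. By Taylor expansion, its coefficients satisfy $|J-s|\le C_0s^2$ and $|\lambda-2s^2|\le C_0s^3$ for an absolute constant $C_0$. Call $(J,\lambda)$ \emph{admissible} if it satisfies these bounds with $2C_0$ in place of $C_0$.

We add two kinds of spins to $T$.
\begin{itemize}
\item The \emph{chain} of $i\in T$ is a path that starts with $i$, continues with a new spin $i^*$, and then visits one new spin $i_q$ for each quartet $q\ni i$. Its first edge has coupling $\tanh^{-1}\omega_0$ and the others have coupling $\tanh^{-1}\omega_1$.
\item The \emph{probe} of a quartet $q=\{i,j,k,l\}$, listed in a fixed order, consists of three new spins $a,b,c$. It has six edges of coupling $\kappa$, joining $a$ to $i_q,j_q,c$ and $b$ to $k_q,l_q,c$.
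\end{itemize}
Let $U$ be the set of new spins, and let $\mathcal H(\sigma)$ be the sum of all chain and probe interactions.

\begin{definition}
For admissible $(J,\lambda)$, the \emph{target distribution} on $T\cup U$ is
\[
P_0(\sigma)\propto\exp\Big(J\sum_{\{i,j\}\subset T}d_{ij}\sigma_i\sigma_j-\lambda\sum_{q\in\cQ}\sigma_q+\mathcal H(\sigma)\Big).
\]
\end{definition}

This makes sense whether or not $\cQ$ has a decomposition. If it has one, summing \eqref{eq:hub} over its blocks gives the first two terms, up to a constant. Regard each chain and each probe spin as a single site. Each site interacts with $O(1)$ others with strength $O(s)$. So for small $s$ Dobrushin's condition holds, and Glauber dynamics samples $P_0$ in polynomial time.

\begin{proposition}[Soundness]\label{prop:sound}
Let $s$ be small enough. Suppose a ferromagnet $Q$ on a superset of $U$ satisfies $|\mu^Q_{vw}-\mu^{P_0}_{vw}|\le s^{16}$ for all $v,w\in U$. Then $\cQ$ has a packing that misses $O(s^{1/24}N)$ quartets.
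\end{proposition}

In the next two statements $s$ is a small constant and $o(1)$ refers to $N\to\infty$. To take samples from a random model, we draw the model once and then sample from it independently.

\begin{proposition}[Completeness]\label{prop:hide}
Let $m\le N^{O(1)}$ and $L\ge256m^4N^5$. For large $N$ one can efficiently compute an admissible $(J,\lambda)$ with the following property. If $\cQ$ has a decomposition, there is a random ferromagnet $P$ on $T\cup U\cup[L]$ whose marginal on $T\cup U$ is always $P_0$, such that $m$ samples from $P$ are $o(1)$-close in total variation to $m$ samples from $P_0\otimes\mathrm{Unif}\{\pm1\}^L$.
\end{proposition}

\begin{proposition}[Completeness with bounded degree]\label{prop:deg}
Suppose $(\Delta-1)\tanh\beta>1$ and $e^{2\beta}$ is rational. There are $\omega_0,\omega_1,C$, depending only on $\Delta,\beta$, and a randomized polynomial-time algorithm that maps $\cQ$ to an admissible $(J,\lambda)$ and $N$ configurations of $n\le N^C$ spins that include $U$. If $\cQ$ has a decomposition, then conditionally on an event of probability at least $3/4$, the configurations are $o(1)$-close in total variation to $N$ samples from a random $P\in\cF(\Delta,\beta)$. The marginal of $P$ on $U$ is always $o(1)$-close to that of $P_0$.
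\end{proposition}

\subsection{Proofs of the hardness results}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
For (i), decrease $\beta$ slightly so that $e^{2\beta}$ is rational, use Proposition \ref{prop:deg}, and put $c=1/C$. For (ii), use Proposition \ref{prop:hide} with $\omega_0=\omega_1=1/2$, a total of $n=N^C$ spins, and $m=\lceil n^c\rceil$. Since $c<1/4$, the condition on $L$ holds for large $C$.

In both cases fix $s$ so small that the packing in Proposition \ref{prop:sound} misses fewer than $\xi_0N$ quartets, and let $\eps=s^{16}/8$. Run the supposed learner on the simulated samples, stopping it if it exceeds its time bound. Estimate the correlations on $U$ of its output $Q$ and of $P_0$, each to within $s^{16}/16$. Accept if $Q$ is a ferromagnet and the estimates agree to within $s^{16}/2$.

If $\cQ$ has a decomposition, we accept with probability at least $\frac34\cdot\frac23-o(1)$. If every packing misses $\xi_0N$ quartets, Proposition \ref{prop:sound} shows that we accept only when an estimate fails, which has probability $o(1)$. Thus $\NP\subseteq\mathsf{BPP}$, which implies $\NP=\RP$.
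\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $s$ as in Theorem \ref{thm:hard}(ii) and $\eps_0=s^{16}/4$. Empirical correlations from $n^{0.24}$ samples have error below $n^{-1/9}$ with high probability, which gives (i). For (ii), use the coefficients $(J,\lambda)$ of a hub with couplings $\sqrt s$, and estimate the correlation matrix of $P_0$ on $U$ to within $\eps$. The exact matrix is ferromagnetic if $\cQ$ has a decomposition. In the other case it is farther than $s^{16}$ from every ferromagnetic matrix.
\end{proof}

\section{Clique Decomposition: Soundness, Step 1}\label{sec:clique}

We prove Theorem \ref{thm:clique}. In this section implied constants depend only on $D$. Write the ferromagnet as a network $G$ with terminals $T$. The word \emph{mass} refers to $\nu=\rho_G/s$, or to $\nu\otimes\nu$ for pairs of paths. Each $\Omega_{ij}$ has mass at most $D$. For a vertex set $W$, let $h_{ij}(W)$ be the mass of the paths in $\Omega_{ij}$ that meet $W$. By Lemma \ref{lem:paths}(b),
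\begin{equation}\label{eq:zero}
I_{ij|kl}/s^2\le D\delta^{12}\quad\text{if the distinct terminals $i,j,k,l$ do not form a clique.}
\end{equation}

A \emph{prefix} at $i$ is a self-avoiding path $\alpha$ starting at the terminal $i$. Let $\alpha^\circ$ be its vertex set without the last vertex. Let $w_j(\alpha)$ be the mass of the paths in $\Omega_{ij}$ that begin with $\alpha$. Obtain $G_\alpha$ by deleting the edges that are incident to $\alpha^\circ$ but not in $\alpha$, and put $z_\alpha=Z(G_\alpha)/Z(G)$. The paths from $i$ to $j$ in $G_\alpha$ are exactly those that begin with $\alpha$, and they satisfy
\begin{equation}\label{eq:markov}
\rho_G(\gamma)=z_\alpha\rho_{G_\alpha}(\gamma).
\end{equation}

\subsection{Rerouting}

\begin{lemma}\label{lem:switch}
Let $i,j,a,k$ be distinct terminals and let $\alpha$ be a prefix at $i$. Consider the pairs $(\gamma,\gamma_0)\in\Omega_{ij}\times\Omega_{ak}$ such that $\gamma$ begins with $\alpha$, and $\gamma_0$, followed from $a$, first meets $\gamma$ at a vertex outside $\alpha^\circ$. Their mass is at most $Dw_a(\alpha)$.
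\end{lemma}
\begin{proof}
Following $\gamma_0$ to that vertex and then following $\gamma$ connects $a$ to $j$ inside $G_\alpha$. By \eqref{eq:markov} and Lemma \ref{lem:paths}(c), the mass is at most $z_\alpha\mu^{G_\alpha}_{ia}\mu_{jk}/s^2\le Dw_a(\alpha)$.
\end{proof}

Let $\gamma\in\Omega_{ij}$, let $a\notin\{i,j\}$ be a terminal, and let $t>0$. Let $\alpha$ be the shortest prefix of $\gamma$ at $i$ with $w_a(\alpha)<t\,w_j(\alpha)$. It exists because $\gamma$ itself qualifies. Likewise let $\bar\alpha$ be the shortest prefix of $\gamma$ at $j$ with $w_a(\bar\alpha)<t\,w_i(\bar\alpha)$. Call $\gamma$ \emph{$(a,t)$-reroutable} if $\alpha^\circ\cup\bar\alpha^\circ$ contains every vertex of $\gamma$.

\begin{lemma}\label{lem:reroute}
Let $i,j,a,k$ be distinct terminals.
\begin{enumerate}
\item[(a)] The pairs $(\gamma,\gamma_0)\in\Omega_{ij}\times\Omega_{ak}$ that meet, and in which $\gamma$ is not $(a,t)$-reroutable, have mass $O(t)$.
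\item[(b)] For every vertex set $W$, the $(a,t)$-reroutable paths in $\Omega_{ij}$ that meet $W$ have mass at most $(h_{ia}(W)+h_{ja}(W))/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\gamma$ is not reroutable, then $\alpha^\circ$ and $\bar\alpha^\circ$ are disjoint. So the first meeting point lies outside one of them. By Lemma \ref{lem:switch}, the pairs for which it lies outside $\alpha^\circ$ have mass at most $D\sum_\alpha w_a(\alpha)\le Dt\sum_\alpha w_j(\alpha)\le D^2t$. The last step holds because none of these prefixes extends another. The other case is symmetric.

(b) If $W$ meets $\alpha^\circ$, then the shortest prefix of $\gamma$ at $i$ that meets $W$ satisfies $w_j\le w_a/t$. Summing over these prefixes gives at most $h_{ia}(W)/t$. Otherwise $W$ meets $\bar\alpha^\circ$, and we argue from $j$.
\end{proof}

\subsection{Ports and their labels}
Let $\Gamma(i)$ be the set of neighbors of $i$. A prefix $\alpha$ at $i$ is \emph{active} if it ends at another terminal, or if $h_{kl}(\alpha)\ge\delta$ for some distinct $k,l\in\Gamma(i)$. A \emph{port} is an active prefix with no shorter active prefix. Every path from $i$ to another terminal begins with a unique port. A port satisfies
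\begin{equation}\label{eq:quiet}
h_{kl}(\alpha^\circ)<\delta\qquad\text{for all distinct }k,l\in\Gamma(i).
\end{equation}
Its \emph{weight} is $w(\alpha)=\sum_{j\in\Gamma(i)}w_j(\alpha)$. The ports at $i$ have total weight at most $D^2$. The \emph{label} of a port is
\[
K(\alpha)=\{i\}\cup\{j\in\Gamma(i):w_j(\alpha)>\delta w(\alpha)\}.
\]
A port is \emph{good} if its label is a clique and
\begin{equation}\label{eq:touch}
\text{for each }a\in K(\alpha)\setminus\{i\}\text{ there is }k\in\Gamma(i)\setminus\{a\}\text{ with }h_{ak}(\alpha)\ge\delta^5 .
\end{equation}
We define $x_{ij}(K)$ as the sum of $w_j(\alpha)$ over good ports at $i$ with label $K$. Clearly $\sum_Kx_{ij}(K)\le\mu_{ij}/s$.

\begin{claim}\label{cl:good}
The ports at $i$ that have $|K(\alpha)|\ge3$ and are not good have total weight $O(\delta)$.
\end{claim}
\begin{proof}
Such a port does not end at a terminal, so $h_{kl}(\alpha)\ge\delta$ for some $k,l\in\Gamma(i)$. We first bound the ports at which \eqref{eq:touch} fails for some $a$. Necessarily $a\notin\{k,l\}$, and there are $O(1)$ choices of $(a,k,l)$. Fix one.

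Let $r(\alpha)$ be the mass of the paths in $\Omega_{kl}$ that meet $\alpha$ and are not $(a,\delta^3)$-reroutable. These paths meet every continuation of $\alpha$ to $a$. So Lemma \ref{lem:reroute}(a) gives $\sum_\alpha w_a(\alpha)r(\alpha)=O(\delta^3)$. Hence the ports with $a\in K(\alpha)$ and $r(\alpha)\ge\delta/2$ have weight $O(\delta)$. If instead $r(\alpha)<\delta/2$, then Lemma \ref{lem:reroute}(b) gives $h_{ak}(\alpha)+h_{al}(\alpha)\ge\delta^4/2\ge2\delta^5$, so \eqref{eq:touch} holds for $a$.

Next let $b\in\Gamma(i)$, and let $a\notin\{i,b\}$ be a terminal not adjacent to $b$. We show that
\begin{equation}\label{eq:excl}
\sum_{\alpha\text{ satisfying }\eqref{eq:touch},\ b\in K(\alpha)}w_a(\alpha)=O(\delta^7).
\end{equation}
Each port in the sum has $h_{bk}(\alpha)\ge\delta^5$ for some $k\in\Gamma(i)$. Here $k\ne a$, since $\Omega_{ab}$ has mass at most $\delta^{12}$. The ports with a given $k$ contribute at most $\delta^{-5}I_{ia|bk}/s^2$, so \eqref{eq:zero} proves \eqref{eq:excl}. If also $a\in K(\alpha)$, then $w(\alpha)\le w_a(\alpha)/\delta$. Thus the ports that satisfy \eqref{eq:touch} but whose label is not a clique have weight $O(\delta^6)$.
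\end{proof}

\begin{claim}\label{cl:avoid}
Let $i,j,a,k$ be distinct terminals, let $j,b\in\Gamma(i)$, and suppose $a$ and $b$ are distinct and nonadjacent. Consider the pairs $(\gamma,\gamma_0)\in\Omega_{ij}\times\Omega_{ak}$ that meet, and in which the port $\alpha$ of $\gamma$ at $i$ is good and has $b\in K(\alpha)$. Their mass is $O(\delta^7)$.
\end{claim}
\begin{proof}
If $k=b$, then $\Omega_{ak}$ has mass at most $\delta^{12}$. So assume $k\ne b$. Since $w_j(\alpha)\le w_b(\alpha)/\delta$, the pairs in which $\gamma_0$ meets $\alpha$ have mass at most $\delta^{-1}I_{ib|ak}/s^2=O(\delta^{11})$. The other pairs have mass $O(\delta^7)$ by Lemma \ref{lem:switch} and \eqref{eq:excl}.
\end{proof}

\subsection{Splitting the four-point function over ports}
Fix a clique $q=\{1,2,3,4\}$. Call ports $\alpha$ at $1$ and $\alpha'$ at $3$ \emph{separated} if $\alpha$ avoids $\alpha'^\circ$ and $\alpha'$ avoids $\alpha^\circ$. For a separated pair put $H=G_\alpha\cap G_{\alpha'}$ and $z=Z(H)/Z(G)$. Both ports are pendant paths in $H$.

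For $j\in\{2,3,4\}$, a \emph{$j$-pair} $(\gamma,\gamma')$ consists of a path $\gamma\in\Omega_{1j}$ and a path $\gamma'$ joining the other two elements of $q$. It determines a port at $1$ and a port at $3$. Define
\[
\pi_j(\gamma,\gamma')=z\,\rho_H(\gamma)\rho_H(\gamma')/s^2
\]
if these ports are separated and both paths lie in $H$, and $\pi_j(\gamma,\gamma')=0$ otherwise. Let $\nu_2$ and $\nu_4$ denote $\nu\otimes\nu$ on $2$-pairs and $4$-pairs. Let $\nu_3$ denote $\nu\otimes\nu$ restricted to $3$-pairs with separated ports.

\begin{claim}\label{cl:split}
We have $\|\pi_j-\nu_j\|_1=O(\delta)$ for each $j$, and
\[
u^G(q)\le\sum_{(\alpha,\alpha')\text{ separated}}z\,u^H(q)+O(\delta s^2).
\]
\end{claim}
\begin{proof}
Let $j=2$; the case $j=4$ is the same. By \eqref{eq:quiet}, outside a set of mass $O(\delta)$ the path $\gamma$ avoids $\alpha'^\circ$ and $\gamma'$ avoids $\alpha^\circ$. For such pairs the ports are separated and both paths lie in $H$. Lemma \ref{lem:paths}(a) and \eqref{eq:markov} then give
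\[
z\rho_H(\gamma)\rho_H(\gamma')\ge z_\alpha\rho_{G_\alpha}(\gamma)\cdot z_{\alpha'}\rho_{G_{\alpha'}}(\gamma')=\rho_G(\gamma)\rho_G(\gamma').
\]
So $\pi_2\ge\nu_2$ outside a set of mass $O(\delta)$. It remains to check that the total of $\pi_2$ is at most that of $\nu_2$. For fixed $\alpha$, the sums $Z_{\{3,4\}}(H)$ for different $\alpha'$ count disjoint families of subgraphs of $G_\alpha$. Hence $\sum_{\alpha'}z\mu^H_{34}\le z_\alpha\mu_{34}^{G_\alpha}\le z_\alpha\mu_{34}$. Using Griffiths again,
\[
\sum_{\alpha,\alpha'}z\mu_{12}^H\mu_{34}^H\le\sum_\alpha z_\alpha\mu_{12}^{G_\alpha}\mu_{34}=\mu_{12}\mu_{34}.
\]

For $j=3$ we have $z\rho_H(\gamma)=\rho_G(\gamma)$. On $\Omega_{24}$, the measure $\rho_H$ has total at most that of $\rho_G$. By \eqref{eq:quiet} it dominates $\rho_G$ outside a set of mass at most $2\delta$. This proves the first assertion.

Now expand $\EE^G\sigma_q$ and group the subgraphs by their ports at $1$ and $3$. A separated pair contributes exactly $z\,\EE^H\sigma_q$. If the ports are not separated, they are the two ends of a single path $\gamma\in\Omega_{13}$, and $\alpha^\circ\cup\alpha'^\circ$ covers $\gamma$. Then $h_{24}(\gamma)\le2\delta$, so $\gamma$ contributes
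\[
\rho_G(\gamma)\mu_{24}^{G-\gamma}\ge\rho_G(\gamma)(\mu_{24}-2\delta s).
\]
On the other hand, the first assertion shows that
\[
\mu_{12}\mu_{34}+\mu_{13}\mu_{24}+\mu_{14}\mu_{23}=\sum_{\alpha,\alpha'}z\big(\mu^H_{12}\mu^H_{34}+\mu^H_{13}\mu^H_{24}+\mu^H_{14}\mu^H_{23}\big)+\mu_{24}\sum_\gamma\rho_G(\gamma)+O(\delta s^2),
\]
where $\gamma$ ranges over those same paths. Subtracting gives the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clique}}
For a set $\cS$ of separated pairs of ports, write $u(\cS)=s^{-2}\sum_{\cS}z\,u^H(q)$. Apply Lemma \ref{lem:paths}(b) in each $H$ and use Claim \ref{cl:split}. For any distinct $j,j'\in\{2,3,4\}$ we get
\begin{align}
u(\cS)&\le\nu_j(\text{ports in }\cS)+O(\delta),\label{eq:one}\\
u(\cS)&\le\nu_j(\text{ports in }\cS,\text{ paths meet})+\nu_{j'}(\text{ports in }\cS,\text{ paths meet})+O(\delta).\label{eq:two}
\end{align}
We divide the separated pairs into three cases.

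\paragraph{Case 1: one of the ports is not good, or its label does not contain $q$.}
If $j\in q\setminus K(\alpha)$, then $w_j(\alpha)\le\delta w(\alpha)$. By \eqref{eq:one}, these pairs contribute $O(\delta)$. The same holds for $\alpha'$. The remaining pairs in this case contribute $O(\delta)$ by \eqref{eq:one} and Claim \ref{cl:good}.

\paragraph{Case 2: Case 1 does not apply, and $K(\alpha)\cup K(\alpha')$ is not a clique.}
There are distinct nonadjacent $a\in K(\alpha)$ and $b\in K(\alpha')$, and neither lies in $q$. By \eqref{eq:touch}, $h_{ak}(\alpha)\ge\delta^5$ for some $k\in\Gamma(1)$. Let $\cS$ be the set of pairs with a given choice of $(a,b,k)$; there are $O(1)$ choices. At least two elements $j$ of $\{2,3,4\}$ differ from $k$. We show that for each of them the term in \eqref{eq:two} is $O(\delta)$. Note that $h_{ak}(\gamma)\ge\delta^5$ for every $j$-pair with ports in $\cS$.

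Suppose $j=3$. The port of $\gamma$ at $3$ is good and has $b$ in its label. By Claim \ref{cl:avoid}, such paths $\gamma$ have mass $O(\delta^7/\delta^5)$.

Suppose $j\in\{2,4\}$. By Lemma \ref{lem:reroute}(a), the paths $\gamma$ with $h_{ak}(\gamma)\ge\delta^5$ that are not $(a,\delta^6)$-reroutable have mass $O(\delta)$. For the reroutable ones, apply Lemma \ref{lem:reroute}(b) with $W=\gamma'$. The meeting pairs have mass at most
\[
\delta^{-6}\sum_{\gamma'}\nu(\gamma')\big(h_{1a}(\gamma')+h_{ja}(\gamma')\big),
\]
where the port of $\gamma'$ at $3$ is good and has $b$ in its label. By Claim \ref{cl:avoid} this is $O(\delta)$.

\paragraph{Case 3: all other pairs.}
Both ports are good, both labels contain $q$, and their union is a clique. By \eqref{eq:one} with $j=2$, these pairs contribute at most $\sum x_{12}(K)x_{34}(K')+O(\delta)$, summed as in the theorem. Together with Claim \ref{cl:split}, this completes the proof. \qed

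\section{From Pairwise Correlations to a Packing: Soundness, Step 2}\label{sec:sound}

We prove Proposition \ref{prop:sound}. Let $Q$ satisfy its hypothesis.

\subsection{Moments of the target distribution}
For a spin $v$ in the chain of $i$, let $\omega(v)$ be the product of the factors $\omega_0,\omega_1$ along the chain from $i$ to $v$. It is bounded below by a constant.

\begin{lemma}\label{lem:moments}
Under $P_0$ we have $\mu_{ij}=d_{ij}s+O(s^2)$ for distinct $i,j\in T$, and $u(q)=s^2+O(s^3)$ for $q\in\cQ$. If $v_1,\dots,v_r$, with $r\le4$, lie in the chains of distinct $i_1,\dots,i_r$, then
\[
\EE\,\sigma_{v_1}\cdots\sigma_{v_r}=\omega(v_1)\cdots\omega(v_r)\,\EE\,\sigma_{i_1}\cdots\sigma_{i_r}+O(\kappa^2).
\]
Also $\mu_{i^*i_q}=\omega(i_q)/\omega_0+O(\kappa^2)$.
\end{lemma}
\begin{proof}
Summing out a probe adds to the exponent a constant plus a term of size $O(\kappa^2)$ on four chains. So given $\sigma_i$ and the other chains, the chain of $i$ is $O(\kappa^2)$-close to the Markov chain with edge correlations $\omega_0,\omega_1,\dots,\omega_1$. This proves the last two statements.

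Given the other chains, the mean of $\sigma_i$ is $\tanh h_i+O(\kappa^2)=h_i+O(s^3)$, where $h_i=J\sum_jd_{ij}\sigma_j-\lambda\sum_{q\ni i}\sigma_{q\setminus i}$. Hence
\[
\EE\sigma_A=\EE[h_i\sigma_{A\setminus i}]+O(s^3)\qquad\text{for }i\in A\subseteq T.
\]
One application gives $\EE\sigma_A=O(s)$ for nonempty $A$. A second gives $\mu_{ij}=Jd_{ij}+O(s^2)$, and $\EE\sigma_A=O(s^2)$ for $|A|=4$. A third gives, for $q=\{i,j,k,l\}\in\cQ$,
\[
\EE\sigma_q=J(d_{ij}\mu_{kl}+d_{ik}\mu_{jl}+d_{il}\mu_{jk})-\lambda+O(s^3).
\]
Thus $u(q)=\lambda/2+O(s^3)$.
\end{proof}

\subsection{Probes certify four-point functions}

\begin{lemma}\label{lem:probe}
For every quartet $q=\{i,j,k,l\}$,
\[
u^Q(i_q,j_q,k_q,l_q)\ge u^{P_0}(i_q,j_q,k_q,l_q)-O(s^3).
\]
\end{lemma}
\begin{proof}
Write $1,2,3,4$ for $i_q,j_q,k_q,l_q$, and let $a,b,c$ be the probe. Put $\tau_v=\sigma_v\sigma_c$. Then $\tau$ has the law of $\sigma$ given $\sigma_c=1$, so FKG applies to $\tau$ under $Q$. Let
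\[
V=\Cov(\sigma_1\sigma_2,\sigma_3\sigma_4)=\mu_{13}\mu_{24}+\mu_{14}\mu_{23}-2u(1,2,3,4).
\]
It suffices to prove $V^Q\le V^{P_0}+O(s^3)$. Every quartet lies in a block, so $d_{ij}\ge1$ on every edge of $\Gamma$. Lemma \ref{lem:moments} therefore gives $-O(s^3)\le V^{P_0}\le O(s^2)$.

\emph{Residuals.} Under $P_0$, given the chains, the means of $\sigma_c$, $\sigma_a$ and $\sigma_a\sigma_c$ are $0$, $\kappa(\sigma_1+\sigma_2)$ and $\kappa$, each up to $O(\kappa^2)$. So in both models
\[
\mu_{a1},\ \mu_{a2},\ \mu_{ac}=\kappa(1+O(s)),
\]
and likewise for $b$. In both models, a product of one or three of $\tau_1,\dots,\tau_4$ has mean $O(\kappa^2)$, and a product of two or four has mean $O(s)$. For $Q$ this uses Griffiths and $u\ge0$ to bound four-spin moments by pairwise ones. In particular, each value of $(\tau_1,\dots,\tau_4)$ has probability $1/16+O(s)$.

In either model, let $A$ and $p$ be the residuals of $\tau_a$ and $\tau_1\tau_2$ after orthogonal projection onto the span of $1,\tau_1,\tau_2$. Define $A'$ and $p'$ in the same way from $\tau_b,\tau_3,\tau_4$. The moment bounds give $p=\tau_1\tau_2-\mu_{12}+O(\kappa^2)$ pointwise, and similarly for $p'$. Hence
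\begin{equation}\label{eq:pp}
\EE[p\tau_3]=O(\kappa^2),\qquad\EE[pp']=V+O(\kappa^2).
\end{equation}

Under $P_0$, the mean of $\tau_a$ given all other spins is $\tanh(\kappa(1+\tau_1+\tau_2))$. Its coefficient of $\tau_1\tau_2$ is $-g_0$, where $g_0=(3\tanh\kappa-\tanh3\kappa)/4=2\kappa^3+O(\kappa^5)$. So $A$ has conditional mean $-g_0p$, and similarly for $A'$. Thus $\EE[A\tau_3]=-g_0\EE[p\tau_3]$ and $\EE[AA']=g_0^2\EE[pp']$ under $P_0$. The left sides are Lipschitz functions of the pairwise correlations, because the Gram matrices are close to the identity. Since $s^{16}=\kappa^8$, we conclude that under $Q$
\begin{equation}\label{eq:AA}
\EE[A\tau_3]=O(\kappa^5),\qquad\EE[AA']=g_0^2\big(V^{P_0}+O(\kappa^2)\big).
\end{equation}
All expectations below are under $Q$.

\emph{The probe is nonlinear.} We have $\EE[A\mid\tau_1,\tau_2]=-gp$, where $g\,\EE p^2=-\EE[\tau_ap]$. Write $\bar\tau_v=\tau_v-\EE\tau_v$. Note that $\EE[\bar\tau_1^2\bar\tau_2]=-2\mu_{1c}\Cov(\tau_1,\tau_2)=O(\kappa^2s)$, and symmetrically. So $p$ equals $\bar\tau_1\bar\tau_2-\EE[\bar\tau_1\bar\tau_2]$ plus a combination of $\bar\tau_1,\bar\tau_2$ with coefficients $O(\kappa^2s)$. Therefore
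\[
-\EE[\tau_ap]=-\EE[\bar\tau_a\bar\tau_1\bar\tau_2]+O(\kappa^3s)=2u(a,1,2,c)+O(\kappa^3s).
\]
By GHS, $u(a,1,2,c)\ge\kappa^3(1-O(s))$. As $\EE p^2\le1$, we get $g\ge g_0(1-O(s))$. The same holds for the coefficient $g'$ of $A'$.

\emph{The probe nearly ignores $\tau_3,\tau_4$.} By \eqref{eq:pp} and \eqref{eq:AA},
\[
\EE\Cov(\tau_a,\tau_3\mid\tau_1,\tau_2)=\EE[A\tau_3]+g\,\EE[p\tau_3]=O(g\kappa^2).
\]
By FKG, the conditional means of $\tau_a$ and $\tau_3$ both increase with $\tau_4$. So conditioning also on $\tau_4$ can only decrease the expected covariance, and each conditional covariance is nonnegative. All sixteen values have probability bounded below. It follows that flipping $\tau_3$ changes $\EE[\tau_a\mid\tau_1,\dots,\tau_4]$ by $O(g\kappa^2)$. The same is true of $\tau_4$, and the argument applies to $b$ as well. Thus
\[
\EE[A\mid\tau_1,\dots,\tau_4]=-g\big(p+O(\kappa^2)\big),\qquad\EE[A'\mid\tau_1,\dots,\tau_4]=-g'\big(p'+O(\kappa^2)\big).
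\]

Finally, $\Cov(\tau_a,\tau_b\mid\tau_1,\dots,\tau_4)\ge0$ by FKG. Hence $\EE[AA']\ge gg'(V^Q-O(\kappa^2))$. Comparing with \eqref{eq:AA},
\[
V^Q\le(1+O(s))\max(V^{P_0},0)+O(\kappa^2)\le V^{P_0}+O(s^3).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:star}
For every quartet $q=\{i,j,k,l\}$ we have $u^Q(i^*,j^*,k^*,l^*)\ge\omega_0^4s^2-O(s^3)$.
\end{lemma}
\begin{proof}
Work under $Q$. If $v\in U$ lies in a chain other than that of $i$, then by Lemma \ref{lem:moments}
\[
\Cov(\sigma_{i_q},\sigma_v\mid\sigma_{i^*})=\mu_{i_qv}-\mu_{i_qi^*}\mu_{i^*v}=O(\kappa^2).
\]
For a set $S$ of at most three such spins, both functions $\sum_{v\in S}\sigma_v\pm\sigma_S$ are increasing. So FKG gives $|\Cov(\sigma_{i_q},\sigma_S\mid\sigma_{i^*})|=O(\kappa^2)$, and therefore $\EE[\sigma_{i_q}\sigma_S]=\mu_{i_qi^*}\EE[\sigma_{i^*}\sigma_S]+O(\kappa^2)$. Replacing the four spins in turn,
\[
u(i_q,j_q,k_q,l_q)=\frac{\omega(i_q)\omega(j_q)\omega(k_q)\omega(l_q)}{\omega_0^4}\,u(i^*,j^*,k^*,l^*)+O(\kappa^2).
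\]
Now apply Lemmas \ref{lem:moments} and \ref{lem:probe}.
\end{proof}

\subsection{Rounding to a packing}
Apply Theorem \ref{thm:clique} to $Q$, with terminals $i^*$, graph $\Gamma$, scale $\omega_0^2s$, and $\delta=O(s^{1/12})$. Its hypotheses hold by Lemma \ref{lem:moments}. Below, $e$ and $f$ denote ordered pairs. By Lemma \ref{lem:star}, for some $\xi=O(s^{1/12})$,
\begin{equation}\label{eq:lp}
\sum_Kx_e(K)\le d_e+\xi,\qquad\sum_{\substack{K,K'\supseteq q\\K\cup K'\text{ a clique}}}x_e(K)x_f(K')\ge1-\xi\quad\text{whenever }e\cup f=q\in\cQ .
\end{equation}
Cliques have at most five vertices. So the number $n(e,K)$ of quartets $q$ with $e\subset q\subseteq K$ is at most $3$, and at most $1$ if $|K|=4$.

Let $X_{e,q}=\sum_{K\supseteq q}x_e(K)$. If $e\cup f=q$, then $X_{e,q}X_{f,q}\ge1-\xi$. Hence the \emph{slack} $X_{e,q}+X_{f,q}-2+2\xi$ is nonnegative. Sum the slacks over all quartets and their $24$ orderings. Since $\sum_{e,q}X_{e,q}=\sum_{e,K}n(e,K)x_e(K)$ and $\sum_ed_e=4N$, we obtain
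\[
\sum\text{slacks}+4\sum_{e,K}\big(3-n(e,K)\big)x_e(K)=O(\xi N).
\]
Call $q$ \emph{tight} if all its slacks are at most $\sqrt\xi$, and $x_e(K)\le\sqrt\xi$ whenever $e\subset q\subseteq K$ and $n(e,K)<3$. All but $O(\sqrt\xi N)$ quartets are tight.

Let $q=e\cup f$ be tight. Then $X_{e,q}$ and $X_{f,q}$ are $1+O(\xi^{1/4})$, while $x_e(q),x_f(q)\le\sqrt\xi$. The union of two different $5$-cliques is not a clique. So \eqref{eq:lp} gives
\[
\sum_{K\supset q,\ |K|=5}x_e(K)x_f(K)\ge1-O(\sqrt\xi).
\]
Say that $e$ \emph{selects} $K$ if $x_e(K)>2/3$. For small $\xi$ we conclude:
\begin{quote}
$(*)$ If $q=e\cup f$ is tight, then $e$ selects exactly one $5$-clique $K\supset q$. The pair $f$ selects the same $K$, and $n(e,K)=n(f,K)=3$.
\end{quote}

Consider the blocks whose five quartets are tight and which are selected by all their ordered pairs. By uniqueness in $(*)$, they form a packing.

Suppose that every quartet intersecting $q$ is tight, which fails for only $O(\sqrt\xi N)$ quartets $q$. Take $e\subset q$ and the clique $K\supset q$ that it selects. Since $n(e,K)=3$, the set $e\cup f$ is a tight quartet for every pair $f\subset K\setminus e$. By $(*)$, each such $f$ selects $K$ and has $n(f,K)=3$, so we can repeat the argument from $f$. The disjointness graph on the pairs of a five-element set is connected. Hence $K$ is a block of the packing, and $q$ is covered. This proves Proposition \ref{prop:sound}. \qed

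\section{Hiding the Hubs: Completeness}\label{sec:hide}

\subsection{Proof of Proposition \ref{prop:hide}}
Put $y=1/(2\sqrt m)$ and $M=16m^2N$, so that $My^4=N$. Fix a decomposition. Assign to its blocks disjoint sets $W_B\subset[L]$ of size $M$, uniformly at random. Write $S_B=\sum_{i\in B}\sigma_i$. The ferromagnet $P$ has exponent
\begin{equation}\label{eq:cw}
\mathcal H(\sigma)+\sum_B\frac{y}{2M\tanh y}\Big(\sum_{v\in W_B}\sigma_v+\frac{\sqrt s}{y}S_B\Big)^2 .
\end{equation}
Linearize each square with a Gaussian variable $z_B$. Given $z_B$, the spins of $W_B$ are independent with mean $\tanh(yz_B)$, and each spin of $B$ feels a field $\sqrt s\,z_B$. Summing out $W_B$ and $z_B$ leaves the term $\log\int e^{\sqrt sS_Bz}\varphi(z)\,dz$, where $\varphi$ is the even probability density
\[
\varphi(z)\propto\exp\big(-\tfrac12My\tanh(y)z^2\big)\cosh^M(yz).
\]
This term has the form \eqref{eq:hub}, which defines $J$ and $\lambda$. They can be computed from \eqref{eq:cw} by summing over the $M+1$ values of $\sum_{W_B}\sigma_v$. The marginal of $P$ on $T\cup U$ is then $P_0$.

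Let $\psi(x)=\tanh(x)/x$. Then $(\log\varphi)'(z)=My^2z\,(\psi(yz)-\psi(y))$. The function $\psi$ decreases on $(0,\infty)$, and $\psi'(x)\le-2c_1x$ on $[0,1]$ for an absolute constant $c_1>0$. Since $y\le1/2$,
\[
(\log\varphi)'(z)\ge c_1Nz(1-z^2)\ \text{ on }[0,1],\qquad(\log\varphi)'(z)\le-c_1Nz\min(z^2-1,3)\ \text{ on }[1,\infty).
\]
Thus, for $|h|\le1$, we have $\int e^{hz}\varphi(z)\,dz\to\cosh h$ as $N\to\infty$, and the density proportional to $e^{hz}\varphi(z)$ gives probability $e^{-\Omega(N)}$ to $|z|>2$. The first fact shows that $(J,\lambda)$ is admissible for large $N$. The second shows that, with probability $1-o(1)$, all the variables $z_B$ in all $m$ samples lie in $[-2,2]$.

Condition on such values and on the spins of $T\cup U$. These are independent of the sets $W_B$. We use the standard second moment bound for a planted subset, as in \cite{ABDL}. The $m$ values of a spin in $W_B$ are independent, with means at most $m^{-1/2}$ in absolute value. Let $\ell_B$ be their likelihood ratio against the uniform law. Under the uniform law, $0\le\EE[\ell_B\ell_{B'}]\le(1+1/m)^m\le e$ for any $B,B'$.

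Let $Y$ be the overlap of two independent copies of $\bigcup_BW_B$, a uniform set of size at most $MN$. The $\chi^2$-divergence of the data on $[L]$ from uniform satisfies
\[
1+\chi^2\le\EE e^{Y}\le\exp\big((e-1)(MN)^2/L\big)=1+O(1/N).
\]
The second inequality compares the hypergeometric moment generating function with the binomial one. This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:deg}}
This is the only place where nonuniqueness is used.

\begin{fact}[{\cite[Definitions 6 and 7, Lemma 9]{Cai}}]
Suppose $(\Delta-1)\tanh\beta>1$ and $e^{2\beta}$ is rational. There is an efficiently approximable $\omega_0\in(0,1)$ with the following property. Given $r$ and $\zeta$, one can draw in time $\mathrm{poly}(r,1/\zeta)$ a graph of maximum degree at most $\Delta$, with $r$ marked vertices of degree at most $\Delta-1$. With probability at least $3/4$, under the ferromagnet with all couplings $\beta$, the law of the marked spins is pointwise within a factor $1\pm\zeta$ of the following law: draw a uniform \emph{phase} $\phi\in\{\pm1\}$, then draw independent spins with mean $\omega_0\phi$.
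\end{fact}

The result in \cite{Cai} concerns antiferromagnets on bipartite graphs. The form above follows by taking zero field and flipping one side. Spin-flip symmetry forces the two marginal probabilities $q^+,q^-$ of that paper to sum to $1$.

Let $\omega_1=\tanh\beta$. Take the model \eqref{eq:cw} with $m=N$ and $L=256N^9$. Call the $n_0$ spins in $T\cup[L]$ \emph{logical}. The couplings $J_{vw}$ among them are $O(1)$. Put $R=(Nn_0)^3$, $\zeta=1/R$ and $r=2n_0R+1$. Draw a gadget and condition on its success.

Replace each logical spin by a copy of the gadget. For each pair $v,w$ of logical spins, reserve $R$ marked vertices in each of the two copies. Join them by a matching with coupling $g_{vw}$, where
\[
\omega_0^2\tanh g_{vw}=\tanh(J_{vw}/R).
\]
For $i\in T$, let one more marked vertex of its gadget be $i^*$, and attach the rest of the chain and the probes as before. For small $s$ and large $N$, the resulting model lies in $\cF(\Delta,\beta)$. It has $N^{O(1)}$ spins.

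Idealize the model by replacing the Gibbs law of each gadget with the following one. Draw a uniform phase, draw the marked spins independently given the phase, and draw the other spins from their Gibbs conditional law. This changes the model by $O(n_0\zeta)$ in total variation. In the idealized model, summing out a matching edge gives a factor proportional to
\[
1+\omega_0^2\tanh(g_{vw})\phi_v\phi_w\ \propto\ \exp(J_{vw}\phi_v\phi_w/R).
\]
So the phases together with the spins in $U$ have exactly the law \eqref{eq:cw}.

Given these, the matched pairs are independent. Each has KL divergence $O(R^{-2})$ from its law without the matching edge. Ignoring all matching edges therefore costs $O(n_0/\sqrt R)$ in total variation.

We have shown that a sample of the bounded-degree model can be obtained, with error $o(1/N)$, from a sample of \eqref{eq:cw}. One fills in each gadget independently, given its phase and, for $i\in T$, the spin $i^*$. This procedure does not depend on the couplings $J_{vw}$. To implement it, sample the gadget ferromagnet until the majority of its marked spins equals the phase and $i^*$ has the prescribed value. Each attempt succeeds with constant probability, and the error per gadget is $O(\zeta+e^{-\Omega(r)})$.

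Applying the procedure to $N$ samples from $P_0\otimes\mathrm{Unif}\{\pm1\}^L$ and using Proposition \ref{prop:hide} completes the proof. \qed

\section{Discussion}

Theorems \ref{thm:easy} and \ref{thm:hard} decide, for every $\Delta\ge3$ and $\beta$, whether ferromagnets admit efficient prediction-centric learning from logarithmically many samples. We have not optimized the constants $\eps$ and $c$, and the number of samples that an efficient learner needs beyond the threshold remains open.

The hard instances have two features worth noting. They contain polynomially weak edges, so the problem is open when nonzero couplings are bounded below. Also, the soundness proof uses that the output is a ferromagnet. It does not exclude learners that output models with frustrated couplings, although inference is NP-hard for that class in general.

It would be interesting to know what happens for planar ferromagnets and for attractive Gaussian models. Our construction is far from planar, and it relies on connected four-point functions, which vanish in the Gaussian case.

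\appendix
\section{Proof of Proposition \ref{prop:np}}\label{app}

The construction is in the spirit of Holyer's reduction for triangle decompositions \cite{Holyer}. We start from 3CNF formulas in which each clause has three distinct variables and each variable occurs five times. It is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates a fixed positive fraction of the clauses \cite{Feige}.

\paragraph{Variable gadget.}
Take an iterated barycentric subdivision of the boundary of a $5$-simplex. This is a triangulated $4$-sphere, and its tetrahedra are our quartets. Every clique of its graph is a face, and its vertices are properly $5$-colored by dimension.

The order of the colors orients each facet. Call a facet positive or negative according to whether this agrees with a fixed orientation of the sphere. Each quartet lies in one facet of each sign, so the facets of either sign form a decomposition. Identify the positive one with the value true.

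Subdivide enough times that there are five facets of each sign, all pairwise disjoint and with no edges between them. For each occurrence of the variable, designate a different one of these, with the sign of the literal, as a \emph{link}.

\paragraph{Clause gadget.}
Take five color classes, each a copy of $\mathbb Z_3$, and all quartets with four different colors. The blocks are the points of $\mathbb Z_3^5$. Let
\[
F_1=(0,0,0,0,0),\qquad F_2=(1,1,0,0,0),\qquad F_3=(2,2,1,0,0).
\]
No two of these share a quartet. The solutions of a linear equation with five nonzero coefficients form a decomposition. So any two of the $F_r$ lie in a common decomposition: use
\[
z_1-z_2+z_3+z_4+z_5=0,\qquad z_1+z_2-z_3+z_4+z_5=0,\qquad\text{or}\qquad z_1+\dots+z_5=2.
\]
No decomposition contains all three. Indeed, the quartet $(2,\cdot,0,0,0)$ must be covered by some $(2,z,0,0,0)$, and for $z=0,1,2$ this block shares a quartet with $F_1,F_2,F_3$ respectively.

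\paragraph{Gluing.}
Identify the link of the $r$th literal of each clause with its block $F_r$, respecting colors and keeping one copy of each quartet. The graph $\Gamma$ is $5$-colorable with bounded degree, every quartet lies in a block, and $N$ is proportional to the number of clauses. Only the quartets of links belong to two gadgets.

Gluing creates no new blocks. A block containing a non-link vertex of a variable gadget is a clique in that gadget, hence a facet. Any other block lies in one clause gadget, since vertices of different clause gadgets are never adjacent.

\paragraph{Satisfiable formulas.}
Decompose each variable gadget according to a satisfying assignment. In each clause choose a true literal, and decompose the clause gadget so as to use the links of the other two literals. Quartets of links are now covered twice, and all others once. Each link occurs at least once as a block. Deleting one copy of each link leaves a decomposition.

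\paragraph{Decoding a packing.}
Given a packing, call a gadget \emph{clean} if all its quartets are covered. In a clean variable gadget, exactly one of any two adjacent non-link facets is used. The non-link facets are connected under adjacency, because any two neighbors of a link are joined by the cycle of facets around a triangle of that link. So the non-link facets in use are exactly those of one sign. This defines a truth value. If a literal is false, the quartets of its link are covered by neighboring facets.

Suppose a clause gadget and its three variable gadgets are clean, and all three literals are false. Then the blocks used in the clause gadget cover exactly its quartets outside $F_1,F_2,F_3$. Adding $F_1,F_2,F_3$ gives a decomposition that contains all three, which is impossible. Each uncovered quartet affects $O(1)$ clauses. So a packing that misses $\xi N$ quartets yields an assignment that violates an $O(\xi)$ fraction of the clauses. \qed

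\end{document}
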